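\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{\bf The S-inequality and three probability functions for vector-valued sums of Laplace and Student's $t$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $S=\sum_kX_kx_k$, where the $x_k$ lie in a normed space and the $X_k$ are independent centered Laplace variables, or independent Student's $t$ variables with at least $v\ge2$ degrees of freedom. Given $P(\|S\|\le r)$, we find the best lower bound for $P(\|S\|\le tr)$, $t\ge1$. It is attained by a single summand. Thus the S-inequality, proved by Lata{\l}a and Oleszkiewicz for Gaussian measures, holds for these product measures and all symmetric convex sets. For every $v<2$ it fails for a square in the plane. As applications, we obtain the best Khinchin--Kahane constants and, when the variance is finite, the exact infimum of $P(\|S\|\ge y\sqrt{E\|S\|^2})$ over all sums and all norms for every $y>0$. In the Laplace case, the infimum of $P(\|S\|\le y\sqrt{E\|S\|^2})$ equals the one-variable value $1-e^{-\sqrt2y}$ for all sufficiently large $y$.
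\end{abstract}

\section{Introduction and main results}

This paper asks how much of the concentration and anti-concentration of one Laplace or Student's $t$ variable is inherited by sums with vector coefficients.

The former conjectures of Chv\'atal, of Tomaszewski, and of Hitczenko and Kwapie\'n concern three events: a random variable is at most its mean, is within one standard deviation of its mean, or is at least one standard deviation away from it. The first is about binomial variables (see \cite{Jan21}). The other two are about weighted sums of random signs and were settled in \cite{KK22} and \cite{HP23}.

Hu, Hu, Huang and Li \cite{HHHL26} inserted a factor $y>0$ in each event and minimized its probability over the parameters of a single Laplace or $t$ variable. For the Laplace distribution, their concentration and anti-concentration functions are $1-e^{-\sqrt2y}$ and $e^{-\sqrt2y}$. For the $t$ distribution with an integer number $v\ge3$ of degrees of freedom, they expressed both functions as minima of finitely many terms.

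We bring back the weights and allow them to be vectors. There are two cases.

\smallskip
{\bf The Laplace case:} $X,X_1,X_2,\dots$ are independent with density $\frac12e^{-|x|}$.

{\bf The Student case with parameter $v>0$:} $X,X_1,X_2,\dots$ are independent $t$ variables, $X$ has $v$ degrees of freedom, and $X_k$ has $v_k\ge v$ degrees of freedom. These numbers need not be integers.
\smallskip

In either case, let $\mathcal S$ be the family of all sums $S=\sum_{k=1}^nX_kx_k$, where $n\ge1$ and $x_1,\dots,x_n$ are vectors, not all zero, in an arbitrary real normed space. In the Student case the $v_k\ge v$ also vary. Write
\[
F(w):=P(|X|\le w),\qquad \sigma(S):=\sqrt{E\|S\|^2},
\]
and for $y>0$ put
\begin{align*}
C(y)&:=\inf_{S\in\mathcal S}P\big(\|S\|\le yE\|S\|\big),\\
T(y)&:=\inf_{S\in\mathcal S}P\big(\|S\|\le y\sigma(S)\big),\\
H(y)&:=\inf_{S\in\mathcal S}P\big(\|S\|\ge y\sigma(S)\big).
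\end{align*}
For $n=1$, the probabilities in $T$ and $H$ are those of \cite{HHHL26}. The function $C$ is the Chv\'atal-type function of the variable $\|S\|$.

We approach these functions through dilations. A product measure $\mu$ on $\R^n$ with equal factors satisfies the {\it S-inequality} for a set $K$ if $\mu(tK)\ge\mu(tK_0)$ for all $t\ge1$, where $K_0=\{z:|z_1|\le w\}$ is the strip with $\mu(K_0)=\mu(K)$. The closest earlier results are the following.

\begin{itemize}
\item Lata{\l}a and Oleszkiewicz \cite{LO99} proved the S-inequality for the {\it Gaussian measure} and all closed symmetric convex sets.

\item Nayar and Tkocz \cite{NT13,NT14} proved it for products of {\it Laplace} measures, and of symmetrized {\it Weibull} or {\it Gamma} measures (the latter with shape at least $1$), when $K$ is an ideal, that is, a union of centered coordinate boxes. A convex ideal is invariant under all changes of sign of the coordinates.

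\item For every {\it log-concave} probability measure and symmetric convex $K$, one has $1-\mu(tK)\le(1-\mu(K))^{(t+1)/2}$ for $t\ge1$; see Lov\'asz and Simonovits \cite{LS93} and Gu\'edon \cite{Gue99}.

\item Eskenazis, Nayar and Tkocz \cite{ENT18} extended the B-inequality and the correlation inequality to certain {\it Gaussian mixtures}, and found sharp Khinchin inequalities for real coefficients.

\item Byczkowski, Ma{\l}ecki and \.Zak \cite{BMZ26} obtained Ehrhard-type inequalities for {\it radial} measures, among them the multivariate Student measures, which are not product measures.

\item For {\it random signs} with Euclidean coefficients, non-sharp bounds for the analogues of $T(1)$ and $H(1)$ can be found in Dvo\v{r}\'ak and Klein \cite[Section 7]{DK22}.
\end{itemize}

As far as we know, the S-inequality for general symmetric convex sets has not been proved before for products of Laplace or Student measures. {\it Our aim is to prove it, to find the exact range of degrees of freedom in which it holds, and to apply it to $C$, $T$ and $H$.}

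\begin{thm}\label{thm1}
(i) Consider the Laplace case, or the Student case with $v\ge2$. If $S\in\mathcal S$ and $r,w>0$ satisfy $P(\|S\|\le r)=F(w)$, then
\begin{equation}\label{S-ineq}
\begin{aligned}
P(\|S\|\le tr)&\ge F(tw)\quad\text{for }t\ge1,\\
P(\|S\|\le tr)&\le F(tw)\quad\text{for }0<t\le1.
\end{aligned}
\end{equation}
Equality holds for $S=X$.\\
(ii) In the Student case with $0<v<2$, statement (i) fails for $S=(X_1,X_2)$ in $\R^2$ with the maximum norm and $v_1=v_2=v$.
\end{thm}

\begin{cor}\label{cor}
Let $0<q<p$. In the Laplace case, and in the Student case with $v\ge2$ and $p<v$, every $S\in\mathcal S$ satisfies
\[
(E\|S\|^p)^{1/p}\le\frac{(E|X|^p)^{1/p}}{(E|X|^q)^{1/q}}\,(E\|S\|^q)^{1/q}.
\]
The constant is the best possible.
\end{cor}

\begin{rem}\rm
Let $\mu$ be the law of $n$ independent copies of $X$. A closed symmetric convex set $K$ with $0<\mu(K)<1$ is the unit ball of a nonzero seminorm. After passing to the quotient by its kernel, Theorem \ref{thm1}(i) is the S-inequality for $K$. For the Laplace distribution it reads
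\[
1-\mu(tK)\le(1-\mu(K))^t,\qquad t\ge1.
\]
For the $t$ distribution, the S-inequality holds for all such sets in all dimensions if and only if $v\ge2$.
\end{rem}

Now assume that $EX^2<\infty$. Define $w_*(y)$ for $0<y<1$, and $w_p(y)$ for $y>1$ and $p=1,2$, as the positive solutions of
\begin{equation}\label{roots}
E\max\Big\{\frac{X^2}{w_*(y)^2},1\Big\}=\frac1{y^2},\qquad
E\min\Big\{\frac{|X|^p}{w_p(y)^p},1\Big\}=\frac1{y^p}.
\end{equation}
They exist and are unique, since the two expectations are continuous and strictly decreasing functions of the unknown, with ranges $(1,\infty)$ and $(0,1)$.

\begin{thm}\label{thm2}
In the Laplace case the following statements hold.\\
(i) $H(y)=0$ for $y\ge1$. For $0<y<1$, $H(y)=e^{-w}$, where $w=w_*(y)$ is the positive solution of
\[
1+\frac{2(1+w)e^{-w}}{w^2}=\frac1{y^2}.
\]
(ii) $C(y)=T(y)=0$ for $0<y<1$. For $y>1$,
\[
1-e^{-w_1(y)}\le C(y)\le1-e^{-y},\qquad 1-e^{-w_2(y)}\le T(y)\le1-e^{-\sqrt2y}.
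\]
(iii) There is an absolute constant $y_0$ such that $C(y)=1-e^{-y}$ and $T(y)=1-e^{-\sqrt2y}$ for all $y\ge y_0$.
\end{thm}

\begin{thm}\label{thm3}
In the Student case with $v>2$ the following statements hold.\\
(i) $H(y)=0$ for $y\ge1$, and $H(y)=1-F(w_*(y))$ for $0<y<1$.\\
(ii) $C(y)=T(y)=0$ for $0<y<1$. For $y>1$,
\[
F(w_1(y))\le C(y)\le F(yE|X|),\qquad F(w_2(y))\le T(y)\le F\Big(y\sqrt{\tfrac v{v-2}}\Big).
\]
(iii) As $y\to\infty$,
\[
1-C(y)\sim1-F(yE|X|),\qquad 1-T(y)\sim1-F\Big(y\sqrt{\tfrac v{v-2}}\Big).
\]
\end{thm}

\begin{rem}\rm
(i) In the Laplace case, the concentration formula of \cite{HHHL26} therefore holds for sums in all normed spaces when $y$ is large. Some restriction on $y$ is needed, because the central limit theorem gives $T(3/2)<0.867$, while $1-e^{-3/\sqrt2}>0.880$. For three standard deviations, $w_2(3)>4.05$, so that
\[
0.9825\le T(3)\le0.9857.
\]
The anti-concentration formula changes at every $y$, since $w_*(y)>\sqrt2y$.

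(ii) The Student case with $v=3$ contains all the $t$ variables of \cite{HHHL26}. Substituting $w_*(y)=\sqrt3\cot\theta$, $0<\theta<\pi/2$, gives
\[
H(y)=\frac{2\theta-\sin2\theta}{\pi},\qquad
\frac1{y^2}=1-H(y)+\frac{2\theta+\sin2\theta}{\pi}\tan^2\theta .
\]
The value $\frac12-\frac1\pi\approx0.1817$, which the one-variable function takes at $y=1$, is now taken at $y=(1+2/\pi)^{-1/2}\approx0.7817$.

(iii) We do not determine $C(y)$ and $T(y)$ exactly for $1\le y<y_0$ in the Laplace case, or for $y\ge1$ in the Student case. No attempt is made to optimize $y_0$.
\end{rem}

Both distributions are Gaussian scale mixtures. For fixed scales, the Gaussian S-inequality applies, and for the scales alone, the inequality for Gamma measures applies. Neither gives (\ref{S-ineq}) by itself. The main new step is Lemma \ref{lem1}, an isoperimetric inequality in the plane, which combines the two without loss.

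Section 2 proves Theorem \ref{thm1} and Corollary \ref{cor}, and Section 3 proves Theorems \ref{thm2} and \ref{thm3}. The three lemmas used along the way are proved in Section 4.

\section{Proofs of Theorem \ref{thm1} and Corollary \ref{cor}}

For a real random variable $Y$, let $q_Y(p):=\inf\{t:P(Y\le t)\ge p\}$, $0<p<1$. The {\it dispersive order} $Y\preceq\zeta$ is defined by
\[
q_Y(p')-q_Y(p)\le q_\zeta(p')-q_\zeta(p),\qquad 0<p<p'<1.
\]
If $\zeta$ has a positive density on $\R$ and distribution function $\Lambda$, this says that $q_Y\circ\Lambda$ is $1$-Lipschitz. Equivalently, $Y\eqd\tau(\zeta)$ for some nondecreasing $1$-Lipschitz function $\tau$.

Call a random variable {\it regular} if it has a positive $C^1$ density $f$ on $\R$ such that $f'$ is bounded and $f'/f$ is nonincreasing. Let $G_\alpha$ be a Gamma variable with shape $\alpha$ and scale $1$, and let $Z$ be standard normal. The density of $\ln G_\alpha$ is $e^{\alpha u-e^u}/\Gamma(\alpha)$, so $\ln G_\alpha$ and its nonconstant affine images are regular. In particular, $\ln|Z|\eqd\frac12\ln(2G_{1/2})$ is regular. We write $\one=(1,\dots,1)$.

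\begin{lemma}\label{lem1}
Let $\xi$ and $\eta$ be independent and regular. If $\phi:\R^2\to\R$ is nondecreasing and $1$-Lipschitz in each variable, then $\phi(\xi,\eta)\preceq\xi+\eta$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $\kappa\ne0$ and $\alpha_1,\dots,\alpha_n\ge\alpha\ge1$, and let $\eta_k\eqd\kappa\ln G_{\alpha_k}$ be independent. Suppose that $\psi:\R^n\to\R$ is nondecreasing in each variable and that $\psi(u+s\one)\le\psi(u)+s$ for all $u\in\R^n$ and $s\ge0$. Then $\psi(\eta_1,\dots,\eta_n)\preceq\kappa\ln G_\alpha$.
\end{lemma}

For functions of the form $\phi(a,b)=a+\tau(b)$, Lemma \ref{lem1} goes back to Lewis and Thompson \cite{LT81}. It can also be seen as a weighted planar analogue of the isoperimetric inequality on the grid \cite{BL91}. Lemma \ref{lem2} is essentially the Gamma inequality of \cite{NT14}. We include a proof, which follows the method of Bobkov \cite{Bob97}.

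Since $(X_1,\dots,X_n)$ has a positive density, the distribution function of $\|S\|$ vanishes at $0$ and is continuous and strictly increasing on $[0,\infty)$. Hence the relation
\begin{equation}\label{chi}
P(\|S\|\le\chi(w))=F(w)
\end{equation}
defines an increasing homeomorphism $\chi$ of $(0,\infty)$, and $\|S\|\eqd\chi(|X|)$. The conclusion of Theorem \ref{thm1}(i) holds for $S$ if and only if $\chi(w)/w$ is nonincreasing, that is, if and only if
\begin{equation}\label{goal}
\ln\|S\|\preceq\ln|X|.
\end{equation}

\subsection{The Laplace case and the Student case with $v\ge2$}

With $Z$ independent of the Gamma variable, the Laplace variable has the law of $\sqrt{2G_1}\,Z$, and a $t$ variable with $v$ degrees of freedom has the law of $\sqrt{v/(2G_{v/2})}\,Z$. Take
\[
(\kappa,\alpha,\alpha_k)=\big(\tfrac12,1,1\big)\quad\text{or}\quad(\kappa,\alpha,\alpha_k)=\big(-\tfrac12,\tfrac v2,\tfrac{v_k}2\big),
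\]
respectively. In both cases $\alpha_k\ge\alpha\ge1$. Let $\xi\eqd\ln|Z|$, $\eta\eqd\kappa\ln G_\alpha$, $\eta_k\eqd\kappa\ln G_{\alpha_k}$ and $Z_k\eqd Z$ all be independent. After absorbing constants into the vectors $x_k$,
\[
S\eqd\sum_{k=1}^ne^{\eta_k}Z_kx_k,\qquad \ln|X|\eqd\xi+\eta+\text{constant}.
\]
Denote the distribution functions of $\xi$ and $\eta$ by $A$ and $B$.

\smallskip
\textbf{Step 1.} For $u\in\R^n$ and $a\in\R$, set
\[
S_u:=\sum_{k=1}^ne^{u_k}Z_kx_k,\qquad \Psi(a,u):=q_{\ln\|S_u\|}(A(a)).
\]
We use two facts about a centered Gaussian vector $Y$ in a finite-dimensional space and a closed symmetric convex set $K$.
\begin{itemize}
\item (Lata{\l}a and Oleszkiewicz \cite{LO99}.) If $P(Y\in K)\ge P(|Z|\le w)$, then $P(Y\in tK)\ge P(|Z|\le tw)$ for all $t\ge1$.
\item (Anderson \cite{And55}.) $P(Y+x\in K)\le P(Y\in K)$ for every vector $x$.
\end{itemize}
The first fact, with $w=e^a$ and $t=e^s$, gives
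\begin{equation}\label{Psi-a}
\Psi(a,u)\le\Psi(a+s,u)\le\Psi(a,u)+s,\qquad s\ge0.
\end{equation}
If $u\le u'$ coordinatewise, then $S_{u'}$ has the law of $S_u$ plus an independent Gaussian vector. By the second fact, $\Psi$ is nondecreasing in each $u_k$. Since $S_{u+s\one}=e^sS_u$, we also have
\begin{equation}\label{Psi-u}
\Psi(a,u+s\one)=\Psi(a,u)+s.
\end{equation}
In particular, $\Psi$ is Lipschitz. As $A(\xi)$ is uniform on $(0,1)$, conditioning on the $\eta_k$ shows that
\[
\ln\|S\|\eqd\Psi(\xi,\eta_1,\dots,\eta_n).
\]

\textbf{Step 2.} Define
\[
\phi(a,b):=q_{\Psi(a,\eta_1,\dots,\eta_n)}(B(b)).
\]
Quantiles preserve order and commute with translations. So (\ref{Psi-a}) implies that $\phi$ is nondecreasing and $1$-Lipschitz in $a$. By monotonicity and (\ref{Psi-u}), Lemma \ref{lem2} applies to $\Psi(a,\cdot)$ for each $a$. It shows that $\phi$ is nondecreasing and $1$-Lipschitz in $b$.

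Conditioning on $\xi$ and then applying Lemma \ref{lem1}, we obtain
\[
\ln\|S\|\eqd\phi(\xi,\eta)\preceq\xi+\eta .
\]
This is (\ref{goal}), and Theorem \ref{thm1}(i) follows.\done

\subsection{The Student case with $0<v<2$}

Put $\bar F=1-F$. Integrating the $t$ density gives, for some $c_v>0$,
\begin{equation}\label{tail}
\bar F(w)=c_vw^{-v}+O(w^{-v-2}),\qquad w\to\infty.
\end{equation}
For $\|S\|=\max\{|X_1|,|X_2|\}$ we have $P(\|S\|>r)=2\bar F(r)-\bar F(r)^2$. By (\ref{chi}) and (\ref{tail}), $\chi(w)/w\to2^{1/v}$ as $w\to\infty$.

If this ratio were nonincreasing, then $\chi(w)\ge2^{1/v}w$, and hence $P(\|S\|>2^{1/v}w)\ge\bar F(w)$, for all $w$. But
\[
P(\|S\|>2^{1/v}w)-\bar F(w)=-\frac{c_v^2}4w^{-2v}+O(w^{-v-2}),
\]
which is negative for large $w$ because $2v<v+2$. This proves Theorem \ref{thm1}(ii).\done

\subsection{Proof of Corollary \ref{cor}}

We use the standard crossing argument (cf. \cite{BP75,LO99}). Rescale $S$ so that $E\|S\|^q=E|X|^q$. The continuous function $\Delta(r):=P(\|S\|>r)-P(|X|>r)$ then satisfies $\int_0^\infty r^{q-1}\Delta(r)\,dr=0$, so it vanishes at some $r_0>0$. By (\ref{S-ineq}), $\Delta\ge0$ on $(0,r_0)$ and $\Delta\le0$ on $(r_0,\infty)$. Therefore
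\[
E\|S\|^p-E|X|^p=p\int_0^\infty\big(r^{p-q}-r_0^{p-q}\big)r^{q-1}\Delta(r)\,dr\le0 .
\]
The choice $S=X$ shows that the constant cannot be lowered.\done

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}

We treat the two cases together, except in the last subsection. Let $P(\|S\|\le r)=F(w)$, so that $r=\chi(w)$. Since $\chi(x)$ increases and $\chi(x)/x$ does not,
\[
\min\Big\{\frac xw,1\Big\}\le\frac{\chi(x)}r\le\max\Big\{\frac xw,1\Big\},\qquad x>0.
\]
Consequently, for $p=1,2$,
\begin{equation}\label{sandwich}
E\min\Big\{\frac{|X|^p}{w^p},1\Big\}\le\frac{E\|S\|^p}{r^p}\le E\max\Big\{\frac{|X|^p}{w^p},1\Big\}.
\end{equation}
This way of passing from a monotone ratio to moment bounds is familiar from reliability theory \cite[Chapter 4]{BP75}.

\subsection{The function $H$}

Let $0<y<1$ and $r=y\sigma(S)$. The right-hand inequality of (\ref{sandwich}) and (\ref{roots}) give $w\le w_*(y)$. Hence
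\[
P(\|S\|\ge y\sigma(S))=1-F(w)\ge1-F(w_*(y)).
\]

For the converse, let $y>0$ be arbitrary, and choose $w>0$ such that
\begin{equation}\label{choice}
y\sigma_w>w,\qquad\text{where }\ \sigma_w^2:=E\max\{X^2,w^2\}.
\end{equation}
This allows every $w<w_*(y)$ if $y<1$, and every $w$ if $y\ge1$. Let $S_n$ be a vector of $n+1$ independent copies of $X$, and give $\R^{n+1}$ the norm
\[
\|z\|=\max\Big\{|z_1|,\ \frac{w}{nE|X|}\sum_{k=2}^{n+1}|z_k|\Big\}.
\]
By the law of large numbers, $\|S_n\|\to\max\{|X_1|,w\}$ in $L^2$. Thus $\sigma(S_n)\to\sigma_w$. By (\ref{choice}), the limit law has no atom at $y\sigma_w$, and
\[
H(y)\le\lim_{n\to\infty}P(\|S_n\|\ge y\sigma(S_n))=1-F(y\sigma_w)\le1-F(w).
\]
Let $w\uparrow w_*(y)$ if $y<1$, and $w\to\infty$ if $y\ge1$. In the Laplace case, $F(w)=1-e^{-w}$ and $\sigma_w^2=w^2+2(1+w)e^{-w}$. Part (i) of both theorems follows.\done

\subsection{Bounds for $C$ and $T$}

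Take independent copies of $X$ and the norm $\frac1n\sum_{k=1}^n|z_k|$ on $\R^n$. Then $\|S\|\to E|X|$ in $L^2$, so $C(y)=T(y)=0$ for $y<1$.

Let $y>1$. The upper bounds come from $S=X$. For the lower bounds, put $r=y(E\|S\|^p)^{1/p}$. The left-hand inequality of (\ref{sandwich}) gives $w\ge w_p(y)$, that is, $P(\|S\|\le r)\ge F(w_p(y))$. This proves part (ii) of both theorems.\done

\subsection{The case of large $y$}

By (\ref{roots}), $w_p(y)\to\infty$ as $y\to\infty$, and
\[
\frac{w_p(y)^p}{y^p}=E\min\{|X|^p,w_p(y)^p\}\longrightarrow E|X|^p .
\]
Together with (\ref{tail}) and Theorem \ref{thm3}(ii), this proves Theorem \ref{thm3}(iii).

The Laplace case needs one more lemma.

\begin{lemma}\label{lem3}
There is an absolute constant $y_0$ such that, in the Laplace case,
\[
P\big(\|S\|>w\sigma(S)/\sqrt2\big)\le e^{-w}\qquad\text{for all }S\in\mathcal S\text{ and }w\ge y_0 .
\]
\end{lemma}

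Let $y\ge y_0$. Taking $w=\sqrt2y$ gives $T(y)\ge1-e^{-\sqrt2y}$. By Corollary \ref{cor}, $\sigma(S)/\sqrt2\le E\|S\|$, so taking $w=y$ gives $C(y)\ge1-e^{-y}$. Both values are attained by $S=X$, which proves Theorem \ref{thm2}(iii).\done

\section{Proofs of Lemmas \ref{lem1}, \ref{lem2} and \ref{lem3}}

The first two proofs share a reduction. Let $\xi,\eta$ be independent and regular, with densities $g,f$ and distribution functions $A,B$. Let $\phi$ be nondecreasing and $1$-Lipschitz in each variable. Suppose that we want to prove $\phi(\xi,\eta)\preceq\zeta$, where $\zeta$ has distribution function $\Lambda$ and a positive continuous density.

Replace $\phi$ by
\[
(1-2\varepsilon)(\phi*\rho_\varepsilon)(a,b)+\varepsilon(a+b),\qquad 0<\varepsilon<\tfrac12,
\]
where $\rho_\varepsilon$ is a standard mollifier. These functions converge to $\phi$ pointwise as $\varepsilon\to0$. The relation $Y\preceq\zeta$ is preserved when $Y$ converges in law, because quantile functions are left-continuous and converge at the continuity points of the limit. So we may assume that $\phi$ is smooth and that its partial derivatives satisfy $\varepsilon\le\phi_a,\phi_b\le1$. If the original function satisfies $\phi(a+s,b+s)\le\phi(a,b)+s$ for $s\ge0$, then the new one also satisfies $\phi_a+\phi_b\le1$.

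For each $t$, the level set $\{\phi=t\}$ is the graph of a smooth decreasing bijection $\beta=\beta_t$ of $\R$, with $\beta'=-\phi_a/\phi_b$ and $\partial_t\beta=1/\phi_b$. Thus $m(t):=P(\phi(\xi,\eta)\le t)$ is a $C^1$ function, and
\begin{equation}\label{m}
m(t)=\int_\R g(a)B(\beta(a))\,da,\qquad m'(t)=\int_\R\frac{g(a)f(\beta(a))}{\phi_b(a,\beta(a))}\,da .
\end{equation}
It suffices to show that, for every $t$,
\begin{equation}\label{iso}
m'(t)\ge\Lambda'\big(\Lambda^{-1}(m(t))\big),
\end{equation}
since this says that $(m^{-1})'\le(\Lambda^{-1})'$ on $(0,1)$. From now on $t$ is fixed, and we write $m=m(t)$.

\subsection{Proof of Lemma \ref{lem1}}

Here $\Lambda(c)=\int_\R g(x)B(c-x)\,dx$. Since $1/\phi_b\ge\max\{1,|\beta'|\}$, it is enough to prove
\begin{equation}\label{length}
\int_\R g(a)f(\beta(a))\max\{1,|\beta'(a)|\}\,da\ge\Lambda'(\Lambda^{-1}(m)).
\end{equation}
The left side is a weighted length of the graph of $\beta$. We compare the part of the graph to the left of $a$ with a broken line that has the same endpoint and the same mass below it. The broken line has slope $-1$ and ends with one horizontal or vertical segment. We show that its length grows no faster than that of the graph as $a$ increases.

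\smallskip
\textbf{Step 1.} For $a,b,c\in\R$, put
\[
M(a,b,c):=\int_{-\infty}^ag(x)B(\max\{c-x,b\})\,dx,\qquad z:=\min\{a,c-b\},
\]
\[
D_1:=A(a)-A(z)\ge0,\qquad D_2:=B(c-z)-B(b)\ge0 .
\]
Note that $D_2=0$ if $c\le a+b$, and $D_1=0$ if $c\ge a+b$. The function $M$ is $C^1$, with
\[
M_a=g(a)B(c-z),\qquad M_b=f(b)D_1,\qquad M_c=\int_{-\infty}^zg(x)f(c-x)\,dx>0 .
\]
As $c$ runs over $\R$, $M$ increases from $A(a)B(b)$ to $A(a)$.

Now take $b=\beta(a)$. Since $\beta$ is strictly decreasing, there is a unique $c=c(a)$ with
\begin{equation}\label{mass}
M(a,\beta(a),c(a))=\int_{-\infty}^ag(x)B(\beta(x))\,dx .
\end{equation}
By the implicit function theorem, $c$ is $C^1$, and differentiating (\ref{mass}) gives
\begin{equation}\label{cprime}
M_c\,c'=f(b)D_1|\beta'|-g(a)D_2 .
\end{equation}

\textbf{Step 2.} With $b=\beta(a)$ and $c=c(a)$, the weighted length of the broken line is
\[
W(a):=\int_{-\infty}^zg(x)f(c-x)\,dx+f(b)D_1+g(a)D_2 .
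\]
This function is locally Lipschitz. We claim that
\begin{equation}\label{Wprime}
W'(a)\le g(a)f(b)\max\{1,|\beta'(a)|\}\quad\text{for almost every }a.
\end{equation}
Set
\[
N_1:=\int_{-\infty}^zg(x)f'(c-x)\,dx,\qquad N_2:=\int_{-\infty}^zg'(x)f(c-x)\,dx .
\]
Integration by parts gives $N_2=N_1+g(z)f(c-z)$. For $x<z$ we have $c-x>b$ and $x<a$. Since $f'/f$ and $g'/g$ are nonincreasing,
\begin{equation}\label{score}
\frac{N_1}{M_c}\le\frac{f'(b)}{f(b)},\qquad \frac{N_2}{M_c}\ge\frac{g'(a)}{g(a)} .
\end{equation}

On the closed set where $c\le a+b$, $W$ agrees with the $C^1$ function
\[
\int_{-\infty}^{c-b}g(x)f(c-x)\,dx+f(b)\big(A(a)-A(c-b)\big),
\]
so their derivatives agree almost everywhere on this set. There, by (\ref{cprime}) and (\ref{score}),
\begin{align*}
W'&=g(a)f(b)+N_1c'-f'(b)D_1|\beta'|\\
&=g(a)f(b)+\Big(\frac{N_1}{M_c}-\frac{f'(b)}{f(b)}\Big)f(b)D_1|\beta'|\ \le\ g(a)f(b).
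\end{align*}

On the closed set where $c\ge a+b$, $W$ agrees with the $C^1$ function
\[
\int_{-\infty}^ag(x)f(c-x)\,dx+g(a)\big(B(c-a)-B(b)\big).
\]
Almost everywhere on this set, we get in the same way
\begin{align*}
W'&=g(a)f(b)|\beta'|+N_2c'+g'(a)D_2\\
&=g(a)f(b)|\beta'|+\Big(\frac{g'(a)}{g(a)}-\frac{N_2}{M_c}\Big)g(a)D_2\ \le\ g(a)f(b)|\beta'| .
\end{align*}
This proves (\ref{Wprime}).

\smallskip
\textbf{Step 3.} As $a\to-\infty$, we have $0\le W(a)\le A(a)\sup f+g(a)\to0$. As $a\to+\infty$, we have $b\to-\infty$, and
\[
|M(a,b,c)-\Lambda(c)|\le1-A(a)+B(b)\to0
\]
uniformly in $c$. By (\ref{mass}) and (\ref{m}), $c(a)\to\Lambda^{-1}(m)$, and therefore $z\to+\infty$. Fatou's lemma gives
\[
\liminf_{a\to+\infty}W(a)\ge\int_\R g(x)f(\Lambda^{-1}(m)-x)\,dx=\Lambda'(\Lambda^{-1}(m)).
\]
Integrating (\ref{Wprime}) over $\R$ now yields (\ref{length}).\done

\subsection{Proof of Lemma \ref{lem2}}

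For either sign of $\kappa$, the function $u\mapsto\psi(\kappa u)/\kappa$ satisfies the same hypotheses as $\psi$. So we may take $\kappa=1$. Let $f$ and $B$ be the density and the distribution function of $\eta=\ln G_\alpha$. Put $I=I_\alpha:=f\circ B^{-1}$, extended continuously by $I(0)=I(1)=0$, and put $\tilde I(p):=I(1-p)$.

\smallskip
\textbf{Step 1.} We show that $I$ is concave and that, for $J=I$ and for $J=\tilde I$,
\begin{equation}\label{sub}
J(pq)\le pJ(q)+qJ(p),\qquad p,q\in[0,1].
\end{equation}
Let $\gamma$ be the density of $G_\alpha$. If $p=P(G_\alpha\le x)$, then $I(p)=x\gamma(x)$, $I'(p)=\alpha-x$ and $I''(p)=-1/\gamma(x)<0$. Moreover,
\begin{align*}
-pI''(p)&=x\int_0^1s^{\alpha-1}e^{x(1-s)}\,ds,\\
-(1-p)I''(p)&=\int_0^\infty\Big(1+\frac sx\Big)^{\alpha-1}e^{-s}\,ds .
\end{align*}
The first expression increases with $x$. The second is nonincreasing in $x$, because $\alpha\ge1$. Hence $pJ''(p)$ is nonincreasing in $p$ for both choices of $J$.

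For fixed $q\in(0,1)$, the function $p\mapsto pJ(q)+qJ(p)-J(pq)$ vanishes at $0$ and $1$. Its second derivative is $\frac qp\big(pJ''(p)-pqJ''(pq)\big)\le0$. So it is nonnegative, which is (\ref{sub}). The cases $q=0,1$ are trivial.

\smallskip
\textbf{Step 2.} We reduce to equal shapes. If $\alpha_k>\alpha$, then $\eta\eqd\eta_k+Y$, where $Y$ is the logarithm of an independent Beta$(\alpha,\alpha_k-\alpha)$ variable. Let $B_k$ be the distribution function of $\eta_k$. By Jensen's inequality,
\[
I_\alpha(B(x))=E\,I_{\alpha_k}(B_k(x-Y))\le I_{\alpha_k}(B(x)).
\]
Since $q_\eta'=1/I_\alpha$ and $q_{\eta_k}'=1/I_{\alpha_k}$, we get $\eta_k\preceq\eta$. Thus $\eta_k\eqd\tau_k(\eta)$ with $\tau_k$ nondecreasing and $1$-Lipschitz. The function $\psi(\tau_1(u_1),\dots,\tau_n(u_n))$ again satisfies the hypotheses. We may therefore assume that all $\alpha_k$ equal $\alpha$. The case $n=1$ is then immediate.

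\smallskip
\textbf{Step 3.} Let $n=2$. We use the common reduction with $\phi=\psi$, $g=f$ and $\Lambda=B$. Now $\phi_a+\phi_b\le1$, so $1/\phi_b\ge1+|\beta'|$. Define a probability measure $\nu$ on $[0,1]$ by
\[
\nu((q,1])=B\big(\beta(B^{-1}(q))\big),\qquad 0<q<1 .
\]
Substituting $q=B(a)$ in (\ref{m}), we see that $\nu$ has mean $m$ and that
\[
m'(t)\ge\mathcal L(\nu):=\int_0^1I\big(\nu((q,1])\big)\,dq+\int_{[0,1]}I\,d\nu .
\]
For (\ref{iso}) we need $\mathcal L(\nu)\ge I(m)$.

Every law on $[0,1]$ with mean $m$ is a mixture of laws with mean $m$ supported on at most two points. By the concavity of $I$ and Jensen's inequality, it suffices to treat $\nu=(1-\theta)\delta_{q_1}+\theta\delta_{q_2}$, where
\[
0<\theta<1,\qquad 0\le q_1\le q_2\le1,\qquad (1-\theta)q_1+\theta q_2=m .
\]
For this measure,
\[
\mathcal L(\nu)=(q_2-q_1)I(\theta)+(1-\theta)I(q_1)+\theta I(q_2).
\]
With $\theta$ fixed, this is a concave function on the segment of admissible pairs $(q_1,q_2)$, so its minimum is at an endpoint. There are three possibilities.
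\begin{itemize}
\item If $q_1=q_2$, then $\mathcal L(\nu)=I(m)$.
\item If $q_1=0$, then $\mathcal L(\nu)=q_2I(\theta)+\theta I(q_2)\ge I(\theta q_2)=I(m)$ by (\ref{sub}).
\item If $q_2=1$, then $(1-\theta)(1-q_1)=1-m$, and (\ref{sub}) gives
\[
\mathcal L(\nu)=(1-q_1)\tilde I(1-\theta)+(1-\theta)\tilde I(1-q_1)\ge\tilde I(1-m)=I(m).
\]
\end{itemize}

\textbf{Step 4.} Let $n\ge3$, and assume the lemma for $n-1$. Write $\bar\eta=(\eta_2,\dots,\eta_n)$ and define $\phi(a,b):=q_{\psi(a,\bar\eta)}(B(b))$. This function is nondecreasing in each variable. We claim that
\begin{equation}\label{diag}
\phi(a+s,b+s)\le\phi(a,b)+s,\qquad s\ge0.
\end{equation}
The set $D=\{u\in\R^{n-1}:\psi(a,u)\le\phi(a,b)\}$ is closed, is stable under decreasing the coordinates, and satisfies $P(\bar\eta\in D)\ge B(b)$. If $D\ne\R^{n-1}$, then
\[
\psi_D(u):=\min\{s\in\R:u-s\one\in D\}
\]
is finite and satisfies the hypotheses of the lemma. The quantile of $\psi_D(\bar\eta)$ at level $B(b)$ is at most $0$. By the induction hypothesis, its quantile at level $B(b+s)$ is at most $s$. In other words,
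\[
P(\bar\eta\in D+s\one)\ge B(b+s).
\]
This also holds if $D=\R^{n-1}$. On $D+s\one$ we have $\psi(a+s,\cdot)\le\phi(a,b)+s$, and (\ref{diag}) follows.

Conditioning on $\eta_1$ and applying Step 3 to $\phi$, we conclude that $\psi(\eta_1,\dots,\eta_n)\eqd\phi(\eta_1,\eta_2)\preceq\eta$.\done

\subsection{Proof of Lemma \ref{lem3}}

We may assume that $\|x_1\|=\max_k\|x_k\|=1$. Choose a linear functional $\ell$ of norm $1$ with $\ell(x_1)=1$, and put
\[
R:=\|S\|,\qquad S':=S-X_1x_1,\qquad L:=\ell(S'),\qquad Y:=\ell(S)=X_1+L .
\]
Then $R\ge|Y|$ and $|L|\le\|S'\|$. Given $S'$, the variable $Y$ has density $\frac12e^{-|s-L|}$. Write
\[
\sigma(S)^2=2+\delta,\qquad \delta=EL^2+E(R^2-Y^2)\ge0,\qquad \lambda:=\sqrt{1+\delta/2}.
\]
We must show that $P(R>\lambda w)\le e^{-w}$ for all $w$ larger than an absolute constant. Let $\delta_0:=e^{-4}/38$. Steps 1--3 treat $\delta\le\delta_0$, and Step 4 treats $\delta>\delta_0$.

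\smallskip
\textbf{Step 1.} We show that $S'$ is small. Suppose that $\|S'\|>1$ and $|L|\le\frac14$. The conditional probability that $|Y|\le\frac14$ is then at least $\frac14e^{-1/2}>\frac17$. On that event $|X_1|\le\frac12$, so $R\ge\frac12$ and $R^2-Y^2\ge\frac3{16}$. Combining this with Chebyshev's inequality for $L$, we get
\[
q:=P(\|S'\|>1)\le16EL^2+\frac{112}3E(R^2-Y^2)\le38\delta\le e^{-4}.
\]
By Theorem \ref{thm1}(i), $P(\|S'\|>s)\le q^s\le qe^{-4(s-1)}$ for $s\ge1$; this is trivial if $S'=0$. Therefore
\begin{equation}\label{small}
E\big[e^{3\|S'\|};\|S'\|>1\big]\le4e^3q\le152e^3\delta .
\end{equation}

\textbf{Step 2.} For $s\in\R$, let
\[
N(s):=\|sx_1+S'-Lx_1\|-|s|,\qquad N^*:=\max\{N(1),N(-1)\}.
\]
Applying $\ell$ shows that $N\ge0$. By the triangle inequality, $N\le2\|S'\|$, and $N$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. We have $R=|Y|+N(Y)$. Using this monotonicity when $|Y|\ge1$, and the convexity of the norm when $|Y|<1$, we obtain
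\begin{equation}\label{Rbound}
R\le\max\{|Y|,1\}+N^* .
\end{equation}

If $\|S'\|\le1$, the conditional density of $Y$ is at least $\frac12e^{-2}$ on $[-1,1]$. Since $R^2-Y^2\ge2|Y|N(Y)$, it follows that $E[R^2-Y^2\mid S']\ge\frac12e^{-2}N^*$ on this event. Hence
\[
E[N^*;\|S'\|\le1]\le2e^2\delta .
\]
The quantity $e^{|L|}(e^{N^*}-1)$ is at most $e^3N^*$ when $\|S'\|\le1$, and it is always at most $e^{3\|S'\|}$. With (\ref{small}), this gives
\begin{equation}\label{excess}
E\big[e^{|L|}(e^{N^*}-1)\big]\le c_1\delta,\qquad c_1:=2e^5+152e^3 .
\end{equation}

\textbf{Step 3.} Since $\sum_{k\ge2}\ell(x_k)^2=\frac12EL^2\le\frac\delta2$,
\[
E\cosh L=\prod_{k\ge2}\big(1-\ell(x_k)^2\big)^{-1}\le(1-\delta/2)^{-1}\le1+\delta .
\]
Also, $P(X_1>s)\le\frac12e^{-s}$ for every real $s$. For $r\ge2$, (\ref{Rbound}), (\ref{excess}) and Markov's inequality now give
\begin{align*}
P(R>r)&\le P(|Y|>r-N^*)+P(N^*>r-1)\\
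&\le e^{-r}E\big[e^{N^*}\cosh L\big]+\frac{c_1\delta}{e^{r-1}-1}\\
&\le e^{-r}(1+\delta+c_1\delta+5c_1\delta).
\end{align*}
Take $r=\lambda w$ and note that $\lambda\ge1+\delta/5$. We get $P(R>\lambda w)\le e^{-w}$ whenever $w\ge5(1+6c_1)$.

\smallskip
\textbf{Step 4.} Let $\delta>\delta_0$, so that $\lambda>\lambda_0:=\sqrt{1+\delta_0/2}>1$. We use the modified logarithmic Sobolev inequality of Bobkov and Ledoux \cite{BL97} in its integrated form. If $h:\R^n\to\R$ is Lipschitz, with $\max_k|\partial_kh|\le c<1$ and $\sum_k(\partial_kh)^2\le d$ almost everywhere, then
\[
\ln Ee^{h(X_1,\dots,X_n)}\le Eh(X_1,\dots,X_n)+\frac{2d}{1-c}.
\]

Take $h(z)=\sqrt{\lambda_0}\,\lambda^{-1}\|\sum_kz_kx_k\|$. At a point of differentiability, $\partial_kh=\sqrt{\lambda_0}\,\lambda^{-1}\ell_z(x_k)$ for some functional $\ell_z$ of norm at most $1$. We have $|\ell_z(x_k)|\le1$ and
\[
\sum_k\ell_z(x_k)^2=\tfrac12E\ell_z(S)^2\le\lambda^2 .
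\]
So we may take $c=\lambda_0^{-1/2}$ and $d=\lambda_0$. Since $ER\le\sqrt2\lambda$, Markov's inequality yields
\[
P(R>\lambda w)\le e^{c_2-\sqrt{\lambda_0}\,w},\qquad c_2:=\sqrt{2\lambda_0}+\frac{2\lambda_0}{1-\lambda_0^{-1/2}} .
\]
The lemma therefore holds with $y_0=\max\{5(1+6c_1),\ c_2/(\sqrt{\lambda_0}-1)\}$.\done

\end{document}
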